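# Nested Splitting: The Price of Hierarchy in k-Way Cut and Submodular Partition Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy splitting produces nested partitions, one for each number $k$ of parts, and loses a factor up to 2 in graphs and $k-1$ in nonnegative submodular systems. We ask how much of this loss is forced by nestedness. We show that every graph with nonnegative edge costs has nested $k$-way cuts that are all within factor $3/2$ of the optimum, and that no factor below $67/49$ is always possible. For nonnegative submodular systems the best factor is exactly 4. It lies between the golden ratio and $1.83$ for symmetric systems, and between 4 and 8 for target split. Each upper bound comes from a polynomial time algorithm that makes given partitions nested.

## 1 Introduction

Let $V$ be a set of $n$ elements, and let $f:2^V\to\mathbf R$ be a nonnegative submodular function given by an oracle. The cost of a partition $\mathcal P$ of $V$ is $f(\mathcal P)=\sum_{W\in\mathcal P}f(W)$, and $\mathrm{opt}_k$ is the least cost of a partition with $k$ nonempty members. Following Zhao, Nagamochi and Ibaraki [14], we call the problem of finding such a partition the *k-PPSS*. It is the *k-PP3S* if $f$ is symmetric, and the *k-PPH* or *k-PPG* if $f$ is the cut function of a hypergraph or a graph with nonnegative costs. Two further hypergraph objectives appear in [14]. A hyperedge that meets $d\ge2$ members is charged $d-1$ times in $cost_1$ and once in $cost_2$. In the *target split problem* (TSPSS), every member must contain an element of a given set $T$.

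A *hierarchy of depth* $K$ is a sequence $\mathcal P_1=\{V\},\mathcal P_2,\dots,\mathcal P_K$ in which each partition arises from the previous one by splitting one member in two. Its *ratio* is the least $\rho$ such that $f(\mathcal P_k)\le\rho\,\mathrm{opt}_k$ for all $k\le K$. The *price of hierarchy* of a problem class is the supremum, over its instances, of the best ratio of a hierarchy of full depth. The term comes from metric clustering [1].

The greedy splitting algorithm (GSA) of [14], which extends that of Saran and Vazirani [12], always makes the cheapest split. It does not use $k$, so it builds a hierarchy. Its factor at level $k\ge 2$ is $2-\frac2k$ for the k-PP3S and for $cost_1$, and $k-1$ for the k-PPSS. These bounds leave open whether the loss comes from greediness or from nestedness.

Later methods do not decide this. Greedy splitting with any fixed larger step still has a factor tending to 2 in graphs [13]. The principal partition sequence [7] also yields a hierarchy. Its factor is 2 for graphs and symmetric systems, and unbounded in general [2, 8, 10]. Rodado Amaris [11] bounds the cost of making one $k$-way cut refine a minimum 2-way cut, which concerns only the levels 2 and $k$. We know of no earlier bound below 2 on the price for graphs, and of no constant bound for the k-PPSS. Table 1 lists our results.

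Table 1: Bounds on the price of hierarchy.

| Problem | From GSA [14] | Lower bound | Upper bound |
|---|---|---|---|
| k-PPG, k-PPH, $cost_1$ | 2 | $67/49>1.367$ | 1.498 |
| k-PP3S | 2 | $(1+\sqrt5)/2$ | 1.83 |
| k-PPSS, $cost_2$ | $n-1$ | 4 | 4 |
| TSPSS | $n-1$ | 4 | 8 |

We first uncross two partitions into a cheap refinement of one of them. Combined with the doubling method of [3, 4], this settles the k-PPSS.

We next prove our main result, the bounds below 2. The algorithm follows the convex envelope of the numbers $\mathrm{opt}_k^{7/6}$, or $\mathrm{opt}_k^{6/5}$ for the k-PP3S. Under the Small Set Expansion Hypothesis, it is NP-hard to approximate even a single $k$-way cut within $2-\epsilon$ [6]. Our algorithms therefore take one partition for each $k$ as input, and their guarantees are relative to these partitions. For graphs, this also gives a randomized algorithm with ratio $3/2$ for depth $K$ that runs in $K^{O(K)}n^{O(1)}$ time.

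Finally we treat the TSPSS, which needs a different uncrossing inequality.

## 2 k-PPSS and Uncrossing of Two Partitions

For disjoint sets $A$ and $B$, let $\delta(A,B)=f(A)+f(B)-f(A\cup B)$ be the cost of splitting $A\cup B$ into $A$ and $B$. It is nonnegative, so merging members never increases the cost of a partition. By submodularity, $\delta$ is nondecreasing in each argument.

The first lemma is a variant of the uncrossing that underlies principal partitions [7]. We choose the order of uncrossing so that the result refines $\mathcal P$.

**Lemma 1** *Let $\mathcal P$ and $\mathcal Q$ be partitions with $p$ and $s$ members. Let $\mathcal J$ be their finest common coarsening, and let $j=|\mathcal J|$. In polynomial time we can find a refinement $\mathcal R$ of $\mathcal P$ with $p+s-j$ members such that*
$$f(\mathcal R)\le f(\mathcal P)+f(\mathcal Q)-f(\mathcal J).\tag{1}$$
*Moreover, $j$ members of $\mathcal Q$ can be named roots so that $\mathcal R$ arises from $\mathcal P$ as follows. For each non-root $X\in\mathcal Q$, a nonempty set $X\cap W(X)$ is split off from some $W(X)\in\mathcal P$, and every member of $\mathcal P$ keeps a nonempty remainder.*

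**Proof.** Fix $U\in\mathcal J$. The members of $\mathcal P$ and $\mathcal Q$ inside $U$ have a connected intersection graph. Hence those of $\mathcal P$ can be ordered $W_1,W_2,\dots$ so that each $W_i$ with $i\ge2$ meets a member of $\mathcal Q$ that also meets an earlier one. For $X\in\mathcal Q$ inside $U$, let $W(X)$ be the first $W_i$ that meets $X$.

List $W_1$, then the sets $X$ with $W(X)=W_1$, then $W_2$, then the sets $X$ with $W(X)=W_2$, and so on. Call this list $S_1,\dots,S_N$. For $i\geq 2$, the set $I_i=S_i\cap(S_1\cup\dots\cup S_{i-1})$ is nonempty. Applying submodularity to $S_i$ and $S_1\cup\dots\cup S_{i-1}$ and summing over $i\ge2$, we get
$$\sum_{i=2}^N f(I_i)+f(U)\le\sum_{i=1}^N f(S_i).$$

Every element of $U$ occurs in exactly two entries of the list, so the sets $I_i$ partition $U$. The entry $X\in\mathcal Q$ contributes $X\cap W(X)$. The entry $W_i$ with $i\ge2$ contributes what is left of $W_i$ after these sets are removed. Name one $X$ with $W(X)=W_1$ a root, and regard $X\cap W_1$ as the remainder of $W_1$. Doing this for all $U\in\mathcal J$ proves the lemma. □

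Since $j\le p$, the partition $\mathcal R$ has at least $s$ members. The next lemma is the doubling argument of [3, 4] in the form that we need.

**Lemma 2** *Let $\gamma\ge1$, and consider a family of partitions that is closed under coarsening. Suppose that for any $\mathcal P,\mathcal Q$ in the family with $|\mathcal P|<|\mathcal Q|$, we can find in polynomial time a refinement $\mathcal R$ of $\mathcal P$ in the family with*
$$|\mathcal R|\ge|\mathcal Q|,\qquad f(\mathcal R)\le\gamma f(\mathcal P)+f(\mathcal Q).$$
*Then, given $\mathcal Q_1,\dots,\mathcal Q_K$ in the family with $|\mathcal Q_k|=k$, we can find in polynomial time a hierarchy in the family with $f(\mathcal P_k)\le4\gamma f(\mathcal Q_k)$ for all $k\le K$. If $\gamma=1$, there is a random hierarchy with $\mathbf E f(\mathcal P_k)\le e f(\mathcal Q_k)$ for all $k\le K$.*

**Proof.** Put $w_k=f(\mathcal Q_k)$. Take $q>\gamma$ and thresholds $b_i=q^{i+\xi}$ for $i\in\mathbf Z$. Let $k_i$ be the largest $k$ with $w_k\le b_i$. If all $w_k$ are positive, let $i_0$ be the first index for which $k_i$ exists. Otherwise choose $i_0$ with $b_{i_0}$ below every positive $w_k$.

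Set $\mathcal R_{i_0}=\mathcal Q_{k_{i_0}}$. For $i>i_0$, let $\mathcal R_i=\mathcal R_{i-1}$ if $|\mathcal R_{i-1}|\ge k_i$. Otherwise obtain $\mathcal R_i$ by applying the hypothesis to $\mathcal R_{i-1}$ and $\mathcal Q_{k_i}$, which happens at most $K$ times. By induction, $f(\mathcal R_i)\le\frac{q}{q-\gamma}b_i$. Fill in the chain $\{V\},\mathcal R_{i_0},\mathcal R_{i_0+1},\dots$ by single splits to get a hierarchy.

If $w_k=0$, then $\mathcal P_k$ is a coarsening of $\mathcal R_{i_0}$ and has cost 0. Otherwise it is a coarsening of $\mathcal R_i$, where $b_i$ is the least threshold that is at least $w_k$. The choice $q=2\gamma$, $\xi=0$ gives $f(\mathcal P_k)\le2b_i\le4\gamma w_k$. For $\gamma=1$, take $q=e$ and $\xi$ uniform in $[0,1)$. Then $\mathbf E\,b_i=(e-1)w_k$, which gives the factor $e$. □

The matching lower bound comes from online bidding. A *bid set* is a set $B\subseteq\{1,\dots,N\}$ that contains $N$. Against $\tau\in\{1,\dots,N\}$ it pays the sum of its elements up to and including the least one that is at least $\tau$.

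**Theorem 1 (Chrobak, Kenyon, Noga and Young [3])** *For every $\beta<4$ there is an $N$ such that each bid set pays more than $\beta\tau$ against some $\tau$. For random bid sets and expected payments, the same holds for every $\beta<e$.* □

**Theorem 2** *The price of hierarchy of the k-PPSS is exactly 4. If the hierarchy may be random and each level is measured by its expected cost, the price is exactly $e$. Both statements also hold for hypergraphs with $cost_2$.*

**Proof.** The upper bounds follow from Lemmas 1 and 2 with $\gamma=1$ and optimal $\mathcal Q_k$. They cover $cost_2$ by the following known representation [9]. Fix a vertex in each hyperedge as its head, and let $f(S)$ be the total cost of the hyperedges that have their head in $S$ but are not contained in $S$. This function is nonnegative and submodular, and $f(\mathcal P)=cost_2(\mathcal P)$.

For the lower bounds, take hyperedges $E_1,\dots,E_N$ that pairwise meet in one common vertex $r$. Let $E_i$ have $2^i+1$ vertices and cost $i$, and let $V$ be their union. Splitting $E_\tau$ completely shows that $\mathrm{opt}_{2^\tau+1}\le\tau$.

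Given a hierarchy, let $b(\tau)$ be the largest index of a hyperedge that is cut at level $2^\tau+1$. At this level, $2^\tau$ members avoid $r$, and they consist of vertices of cut hyperedges. Since $\sum_{i<\tau}2^i<2^\tau$, we have $b(\tau)\ge\tau$.

Consider the bid set $\{b(1),\dots,b(N)\}$. A cut hyperedge stays cut, so $b$ is nondecreasing. Hence every bid paid against $\tau$ is one of $b(1),\dots,b(\tau)$, and its hyperedge is cut at level $2^\tau+1$. The payment is thus at most $f(\mathcal P_{2^\tau+1})$, and Theorem 1 applies. □

## 3 Nested Splitting via Convex Envelopes

Doubling may charge the whole cost of a refinement to its first split. We now study two cases in which this cost can be spread over the splits. The first is described by the next condition.

**Condition 1** *For every $W\subseteq V$ and every partition $\mathcal X$ of $W$ with at least two members,*
$$\sum_{X\in\mathcal X}\delta(X,W-X)\le2\Big(\sum_{X\in\mathcal X}f(X)-f(W)\Big).$$

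Cut functions of hypergraphs, and hence of graphs, satisfy Condition 1. To see this, take a hyperedge of unit cost that meets $d$ members of $\mathcal X$. If $d\le1$, it contributes nothing to either side. If $d\ge2$ and it lies in $W$, it contributes $2d$ to both sides. Otherwise it contributes $d$ to the left side and $2(d-1)$ to the right side.

The objective $cost_1$ is also covered. Let $f(S)$ be the total cost of the hyperedges that meet $S$ and have their head outside $S$. Then $f$ is nonnegative and submodular, and $f(\mathcal P)=cost_1(\mathcal P)$. The two contributions are $d$ and $2(d-1)$ for $d\ge2$, and zero for $d\le1$.

Table 2 fixes a function $\psi$ and constants $m,\kappa,\rho$ for each of the two cases. We put $a=1-\frac1m$.

Table 2: Parameters.

| Case | Assumption on $f$ | $\psi(w,u,x)$ | $m$ | $\kappa$ | $\rho$ |
|---|---|---|---|---|---|
| A | Condition 1 | $(w-u)(2x-x^2)$ | 7 | 1.233 | 1.498 |
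| B | symmetric | $\min\{w-u,\ x(2w-u)\}$ | 6 | 1.28 | 1.83 |

For $0\le x\le1$, the function $\psi$ is positively homogeneous in $(w,u)$, and its slope in $u$ lies in $[-1,0]$.

Case A of the next lemma is a chain version of the averaging bound for graphs in [13, Lemma 3.1]. Case B uses the estimate of a single split from [14].

**Lemma 3** *Let $\mathcal P$ and $\mathcal Q$ be partitions with $p<s$ members. In both cases we can find in polynomial time a partition $\mathcal J$ with $j\le p$ members and $f(\mathcal J)\le f(\mathcal P)$, and a chain of single splits $\mathcal R_0=\mathcal P,\mathcal R_1,\dots,\mathcal R_{s-j}$, such that for all $t$,*
$$f(\mathcal R_t)\le f(\mathcal P)+\psi\Big(f(\mathcal Q),f(\mathcal J),\frac t{s-j}\Big).\tag{2}$$

**Proof.** Take $\mathcal R$ and $\mathcal J$ from Lemma 1, and write $x=t/(s-j)$. The chain will end in $\mathcal R$.

*Case A.* Put $D_t=f(\mathcal R)-f(\mathcal R_t)\ge0$, and suppose that $r=s-j-t\ge1$ splits remain. At least $r+1$ members of $\mathcal R$ are proper subsets of members of $\mathcal R_t$. Sum Condition 1 over the members of $\mathcal R_t$ that $\mathcal R$ subdivides. This shows that the costs of splitting off these subsets, each on its own, add up to at most $2D_t$. We split off the cheapest one. Then
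$$D_{t+1}\ge\frac{r-1}{r+1}D_t\ge\Big(\frac{r-1}{r}\Big)^2D_t .$$
Hence $D_t\ge(1-x)^2D_0$, that is, $f(\mathcal R_t)-f(\mathcal P)\le(2x-x^2)D_0$. Now (1) gives (2).

*Case B.* Let $X_1,\dots,X_j$ be the roots, and put $\sigma=\sum_if(X_i)$. Split off the sets $X\cap W(X)$ of the non-roots in nondecreasing order of $f(X)$. By the monotonicity of $\delta$, the split for $X$ costs at most $\delta(X,V-X)\le2f(X)$. So the first $t$ splits cost at most $2x(f(\mathcal Q)-\sigma)$. Since $\mathcal R_t$ is a coarsening of $\mathcal R$, they also cost at most $f(\mathcal Q)-f(\mathcal J)$ by (1).

The $j$-partition $\mathcal J'=\{X_1,\dots,X_{j-1},V-(X_1\cup\dots\cup X_{j-1})\}$ costs at most $2\sigma$. For $j\ge2$ this follows from symmetry and subadditivity, and for $j=1$ from $f(V)\le f(X_1)+f(V-X_1)$. Returning the cheaper of $\mathcal J$ and $\mathcal J'$ gives (2). □

The choice of the constants is explained by a numerical lemma.

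**Lemma 4** *In both cases, for $0\le y\le z\le1$ and $0\le x\le1$,*
$$\kappa z^a+\psi(1,y^a,1)\le\kappa\,(z+1-y)^a,\tag{3}$$
$$\kappa z^a+\psi(1,y^a,x)\le\rho\,(z+x(1-y))^a.\tag{4}$$

**Proof.** We have $\psi(1,y^a,1)=1-y^a\le1-y$. Concavity gives
$$(z+1-y)^a-z^a\ge(2-y)^a-1\ge(2^a-1)(1-y).$$
Since $\kappa(2^a-1)>1$ in both cases, (3) follows.

For (4) we use Hölder's inequality in the form
$$\kappa z^a+Mv^a\le(\kappa^m+M^m)^{1/m}(z+v)^a\qquad(M,v\ge0).\tag{5}$$

*Case A.* The maximum of $x(2-x)^7$ on $[0,1]$ is $7^7/4^8$, attained at $x=\frac14$. So $2x-x^2\le Mx^a$ with $M^7=7^7/4^8$. Also $1-y^a\le1-y\le(1-y)^a$. Apply (5) with $v=x(1-y)$, and note that $\kappa^7+M^7<16.9<\rho^7$.

*Case B.* Put $u=y^{5/6}$ and $x^*=\frac{1-u}{2-u}$. As a function of $x$, the left side of (4) is linear on $[0,x^*]$ and constant afterwards. The right side is concave and nondecreasing. As $\kappa\le\rho$, it suffices to check $x=x^*$. With $v=x^*(1-y)\le\frac12$, we must show
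$$\kappa z^a+1-u\le\rho\,(z+v)^a.\tag{6}$$

First suppose that $u\le\frac18$. Then $y=u^{6/5}\le\frac23u$, and so
$$(1-u)^{1/5}\Big(1-\frac u2\Big)\le\Big(1-\frac u5\Big)\Big(1-\frac u2\Big)\le1-\frac23u\le1-y .$$
This gives $(1-u)^{6/5}\le2v$, that is, $1-u\le2^av^a$. Now (5) proves (6), because $\kappa^6+32<36.4<\rho^6$.

Next suppose that $u>\frac18$. Then $z\ge y>0.08$, so $(z+v)/z<7.25<(\rho/\kappa)^6$. Hence $\rho(z+v)^a-\kappa z^a$ is increasing in $z$ on $[y,1]$, and we may assume $z=y$. Since $y+v=\frac{1-u+y}{2-u}$, inequality (6) becomes
$$(1+0.28u)^{6/5}(2-u)\le\rho^{6/5}(1-u+u^{6/5}).$$
By convexity, $(1+0.28u)^{6/5}\le1+0.345u$ on $[0,1]$. The tangent at $u=(3/4)^5$ gives $u^{6/5}\ge0.9u-0.036$. Also $\rho^{6/5}>2.06$. So the right side exceeds the left side by at least
$$2.06(0.964-0.1u)-(1+0.345u)(2-u)=0.345u^2+0.104u-0.01416,$$
which is positive for $u\ge\frac18$. □

Table 3 gives the *nested splitting algorithm* (NSA). Its input is a $k$-partition $\mathcal Q_k$ for each $k\le K$ and a tolerance $\epsilon\ge0$.

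Table 3: Nested splitting algorithm (NSA).

| | |
|---|---|
| 1 | **for** $k=K-1,\dots,1$: merge two members of a copy of $\mathcal Q_{k+1}$, and make it $\mathcal Q_k$ if it is cheaper; |
| 2 | $w_k\leftarrow f(\mathcal Q_k)$ for all $k$; $L\leftarrow$ the lower convex envelope on $[1,K]$ of the points $(k,w_k^{1/a})$; |
| 3 | $\mathcal P_1\leftarrow\{V\}$; $p\leftarrow1$; |
| 4 | **while** $p<K$ **do** |
| 5 | $\quad s\leftarrow$ the least integer $s>p$ with $L(s)=w_s^{1/a}$; |
| 6 | $\quad$ apply Lemma 3 to $\mathcal P_p$ and $\mathcal Q_s$ to get $\mathcal J$, $j$ and $\mathcal R_0,\dots,\mathcal R_{s-j}$; |
| 7 | $\quad$ **if** $(1+\epsilon)f(\mathcal J)<w_j$ **then** set $\mathcal Q_j\leftarrow\mathcal J$ and restart from step 1; |
| 8 | $\quad\mathcal P_{p+t}\leftarrow\mathcal R_t$ for $t=1,\dots,s-j$; $p\leftarrow p+s-j$; |
| 9 | **end** |
| 10 | Output $\mathcal P_1,\dots,\mathcal P_K$. |

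With $a=1$ and optimal inputs, $L$ would be the envelope traced by the principal partitions [7, 10]. That rule may head for a very distant partition and pay double for the first splits on the way. The exponent $1/a>1$ discourages this, at the price of the factor $\kappa$ in the next lemma.

After step 1 the numbers $w_k$ are nondecreasing. Hence $L$ is nonnegative and nondecreasing, and it passes through the first and the last point. In particular, $s$ exists in step 5. A *pass* is a run from step 1 to a restart or to the output.

**Lemma 5** *Suppose that the $i$-th iteration of a pass starts with $f(\mathcal P_p)\le(1+\epsilon)^{i-1}\kappa L(p)^a$ and reaches step 8. Then for $1\le t\le s-j$ with $p+t\le K$,*
$$f(\mathcal R_t)\le(1+\epsilon)^i\rho\,L(p+t)^a.$$
*For $t=s-j$, the same holds with $\kappa$ in place of $\rho$.*

**Proof.** Put $w=w_s$. If $w=0$, then $f(\mathcal P_p)=f(\mathcal J)=0$, and every $\mathcal R_t$ has cost 0 by (2). So assume $w>0$.

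By the choice of $s$, the envelope $L$ is affine on $[p,s]$. Let $\lambda$ be the affine function that equals $L/L(s)$ there. It is nondecreasing and $\lambda(s)=1$. By convexity,
$$w\max\{\lambda(k),0\}^a\le L(k)^a\le w_k\qquad(1\le k\le K).\tag{7}$$
Put $z=\lambda(p)$ and $y=\max\{\lambda(j),0\}$. Since $j\le p<s$, we have $0\le y\le z\le1$.

No restart took place, so (7) gives $wy^a\le w_j\le(1+\epsilon)f(\mathcal J)$. Thus $f(\mathcal J)\ge wy^a-\epsilon f(\mathcal P_p)$. Put $x=t/(s-j)$. We use (2), the slope and homogeneity of $\psi$, and $L(p)^a=wz^a$ to obtain
$$f(\mathcal R_t)\le(1+\epsilon)f(\mathcal P_p)+w\,\psi(1,y^a,x)\le(1+\epsilon)^iw\,\big(\kappa z^a+\psi(1,y^a,x)\big).$$
Since $\lambda$ is affine,
$$\lambda(p+t)=z+x(1-\lambda(j))\ge z+x(1-y).$$
The first claim now follows from (4) and (7), and the second from (3) and (7). □

**Theorem 3** *Given a nonnegative submodular function $f$ and a $k$-partition $\mathcal Q_k$ for each $k\le K$, we can find in polynomial time a hierarchy of depth $K$ such that, for all $k\le K$,*

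1. *$f(\mathcal P_k)\le1.4997f(\mathcal Q_k)$ if $f$ satisfies Condition 1;*
2. *$f(\mathcal P_k)\le1.833f(\mathcal Q_k)$ if $f$ is symmetric.*

*If all $\mathcal Q_k$ are optimal, the factors improve to $1.498$ and $1.83$.*

**Proof.** First replace each $\mathcal Q_k$ by the $k$-th partition of GSA if that is cheaper. Then $w_k\le K\,\mathrm{opt}_k$ by [14, Theorem 4]. Run NSA with $\epsilon=1/(1000K)$.

No $w_k$ ever increases, and each restart lowers some $w_j$ by a factor of more than $1+\epsilon$. Since $w_j\ge\mathrm{opt}_j$, there are $O(K^2\log K)$ restarts. Each pass has fewer than $K$ iterations. Computing $L$ needs only sign tests on combinations of three radicals of bounded degree. So the running time is polynomial.

In the last pass, the hypothesis of Lemma 5 holds for $i=1$ because $f(\mathcal P_1)=L(1)^a$. The lemma carries it to all later iterations. Therefore $f(\mathcal P_k)\le(1+\epsilon)^K\rho\,w_k$, where $(1+\epsilon)^K<1.0011$.

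If the inputs are optimal, we take $\epsilon=0$, and no restart can occur. □

**Corollary 1** *The price of hierarchy is at most $1.498$ for the k-PPG, the k-PPH and $cost_1$, and at most $1.83$ for the k-PP3S.* □

The randomized algorithm of Lokshtanov, Saurabh and Surianarayanan [5] finds, with high probability, a $(1+\eta)$-approximate $k$-way cut of a weighted graph in $(k/\eta)^{O(k)}n^{O(1)}$ time. Running it for all $k\le K$ with $\eta=10^{-4}$ gives the next corollary.

**Corollary 2** *For a graph with nonnegative edge costs, a hierarchy of depth $K$ and ratio less than $3/2$ can be found with high probability in $K^{O(K)}n^{O(1)}$ time.* □

We close this section with lower bounds. Both examples consist of blocks that pairwise share one common element $r$. Suppose that a partition divides the $i$-th block into $n_i+1$ pieces. Every member that avoids $r$ meets some block, so the partition has at most $1+\sum_in_i$ members. Along a hierarchy, each $n_i$ is nondecreasing.

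**Theorem 4** *The price of hierarchy is at least $\varphi=(1+\sqrt5)/2$ for the k-PP3S. It is at least $67/49$ for the k-PPG, and hence also for the k-PPH and $cost_1$.*

**Proof.** For the first claim, take blocks $B_1,B_2$ with $N+1$ and $2N+1$ elements. With $\theta=2/\varphi$, let
$$f(S)=\theta\min\{|B_1\cap S|,|B_1-S|\}+\min\{|B_2\cap S|,|B_2-S|\}.$$
This function is symmetric and submodular. Splitting one block completely gives $\mathrm{opt}_{N+1}\le\theta(N+1)$ and $\mathrm{opt}_{2N+1}\le2N+1$.

Over the members of a partition, the minimum for $B_i$ sums to $|B_i|$ if no piece has more than half of $B_i$. Otherwise it sums to twice the number of elements outside the largest piece. So the sum is at least $\min\{2n_i,|B_i|\}$.

Consider any hierarchy. If $n_1\le N/2$ at level $N+1$, that level costs at least $2\theta n_1+2(N-n_1)\ge2N$. Otherwise level $2N+1$ has $n_1>N/2$ and $n_2\ge N$, so it costs at least $\theta N+2N=2\varphi N$. Either way the ratio is at least $\varphi N/(N+1)$.

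For the second claim, let $(s_1,s_2,s_3)=(1,3,7)$ and $(c_1,c_2,c_3)=(9.5,\,24.5,\,49)$. The $i$-th block is a complete graph on $s_iN+1$ vertices, with total cost $c_i$ spread evenly over its edges. We measure a partition by the cost of its cut edges, which is $f/2$. The optimum at level $s_iN+1$ is at most $c_i$.

Write $t_i=n_i/N$. At most $\binom{s_iN+1-n_i}{2}$ edges of block $i$ are uncut. So a partition costs at least $h(t)-O(1/N)$, where
$$h(t)=\sum_{i=1}^3c_i\big(1-(1-t_i/s_i)^2\big).$$
The function $h$ is concave and nondecreasing on $\prod_i[0,s_i]$. Table 4 lists three polygons $\Pi_i$, each lying in the plane $t_1+t_2+t_3=s_i$.

Table 4: Values of $h$ at the vertices of the polygons, rounded down.

| | Constraints besides $t\ge0$ | Vertices and values |
|---|---|---|
| $\Pi_1$ | $t_1\le\frac12$ | $(0,0,1)$: 13; $(0,1,0)$: 13.6; $(\frac12,0,\frac12)$: 13.8; $(\frac12,\frac12,0)$: 14.6 |
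| $\Pi_2$ | $\frac12\le t_1\le1$, $t_2\le\frac32$ | $(1,0,2)$: 33.5; $(1,\frac32,\frac12)$: 34.6; $(\frac12,0,\frac52)$: 35.8; $(\frac12,\frac32,1)$: 38.5 |
| $\Pi_3$ | $\frac12\le t_1\le1$, $\frac32\le t_2\le3$ | $(1,3,3)$: 67; $(\frac12,3,\frac72)$: 68.3; $(\frac12,\frac32,5)$: 70.5; $(1,\frac32,\frac92)$: 70.6 |

By concavity, $h\ge\frac{67}{49}c_i$ on $\Pi_i$. Now consider any hierarchy. If $t_1\le\frac12$ at level $N+1$, then $t$ dominates a point of $\Pi_1$ there. If not, and $t_2\le\frac32$ at level $3N+1$, then $t$ dominates a point of $\Pi_2$ there. In the remaining case, $t$ dominates a point of $\Pi_3$ at level $7N+1$. So the ratio is at least $\frac{67}{49}-O(1/N)$. □

## 4 Nested Target Splits in Submodular Systems

Given a nonempty set $T\subseteq V$, call a partition *valid* if each member meets $T$. In this section $\mathrm{opt}_k$ refers to valid partitions, and a full hierarchy has depth $|T|$. Lemma 1 does not suffice, because its pieces may contain no target. We let the targets choose the pieces instead, and pay for $\mathcal P$ a second time.

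**Lemma 6** *For valid partitions $\mathcal P$ and $\mathcal Q$, we can find in polynomial time a valid refinement $\mathcal R$ of $\mathcal P$ with $|\mathcal R|\ge|\mathcal Q|$ and $f(\mathcal R)\le2f(\mathcal P)+f(\mathcal Q)$.*

**Proof.** We may assume $f(\emptyset)=0$, since lowering this value preserves submodularity and all partition costs. Write $f(S\mid C)=f(S\cup C)-f(C)$.

Let $\mathcal P=\{W_1,\dots,W_p\}$, and choose a target in each $X\in\mathcal Q$. Let $\mathcal X_i$ consist of the members of $\mathcal Q$ whose chosen target is in $W_i$, and let $U_i$ be their union. Put $A_i=W_i\cap U_i$ and $B_i=W_i-U_i$.

If $\mathcal X_i$ is empty, leave $W_i$ unchanged. Otherwise divide it into the sets $X\cap W_i$ for $X\in\mathcal X_i$, and add $B_i$ to one of them. The resulting partition $\mathcal R$ is valid and has at least $|\mathcal Q|$ members.

The quantity $\sum_{X\in\mathcal X_i}f(X)-f(U_i)$ is the sum of the values of $\delta$ between each $X$ and the union of its predecessors. Intersecting all these sets with $W_i$ does not increase it. Hence
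$$f(\mathcal R)\le\sum_i\Big(\sum_{X\in\mathcal X_i}f(X\cap W_i)+f(B_i)\Big)\le f(\mathcal Q)-\sum_if(U_i)+\sum_i\big(f(A_i)+f(B_i)\big).\tag{8}$$

Put $C_i=W_1\cup\dots\cup W_{i-1}$. Every $S\subseteq W_i$ satisfies
$$f(S)=\delta(S,C_i)+f(S\mid C_i)\le\delta(W_i,C_i)+f(S\mid C_i).$$
Apply this to $A_i$ and $B_i$. We have $A_i=W_i\cap U_i$, and $B_i$ is the disjoint union of the sets $W_i\cap U_h$ with $h\ne i$. Adding these sets one at a time and using submodularity, we get
$$f(A_i)+f(B_i)\le2\delta(W_i,C_i)+\sum_hf(W_i\cap U_h\mid C_i\cap U_h).$$
Both terms telescope when summed over $i$, so
$$\sum_i\big(f(A_i)+f(B_i)\big)\le2\big(f(\mathcal P)-f(V)\big)+\sum_hf(U_h).$$
Substituting this into (8) proves the lemma. □

Valid partitions are closed under coarsening, so Lemma 2 applies with $\gamma=2$. Taking $T=V$ shows that the lower bound of Theorem 2 carries over.

**Theorem 5** *For nonnegative submodular $f$, given a valid $k$-partition $\mathcal Q_k$ for each $k\le K$, we can find in polynomial time a hierarchy of valid partitions with $f(\mathcal P_k)\le8f(\mathcal Q_k)$ for all $k\le K$. The price of hierarchy of the TSPSS is between 4 and 8.* □

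## 5 Conclusion and Remark

Neither the factor 2 nor the factor $k-1$ of greedy splitting is forced by nestedness. Once good partitions are known for the individual values of $k$, they can be made nested in polynomial time. The loss is less than $3/2$ in graphs and at most 4 in nonnegative submodular systems.

Our bounds match only for the k-PPSS and $cost_2$. The exact prices for the k-PPG, the k-PPH, $cost_1$, the k-PP3S and the TSPSS remain open.

For the k-PP3S, a better lower bound would have to involve at least three levels. Indeed, for two levels $k<l$ we can either coarsen an optimal $l$-partition or refine an optimal $k$-partition by Lemma 1. With $\alpha=\mathrm{opt}_k/\mathrm{opt}_l$, the better choice has ratio at most $\min\{1/\alpha,\,1+\alpha\}\le\varphi$.
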